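\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\G}{\mathcal G}
\newcommand{\br}{\boldsymbol\rho}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Semicontinuity without a Rate in Generalized Multi-Source Weber Problems: Typical Gauges in Dimension at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For a strictly convex Minkowski function, the local solution mapping of the multi-source Weber problem is inner semicontinuous at every regular local solution, that is, one without ties or collinear clusters. We show that no rate can be added to this conclusion, even if a null set of data is discarded. Fix a dimension $n\ge3$ and any modulus $\omega$. For a Baire-typical gauge or norm and almost all data, the rate $\omega$ fails at every regular local solution in which some serving center is not a demand point. Along a sequence of radii, it fails for a proportion of perturbations tending to one. The theorem is false in the plane. For gauges with convexity of power type $q\ge2$, regular local solutions are pointwise H\"older stable of order $2/q$ at almost all data. An explicit norm shows that this exponent is optimal for all $q>2$ and $n\ge3$, already with three demand points.
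\end{abstract}

\section{Introduction}

The point minimizing the total distance to finitely many sites has been studied since Fermat and Torricelli; see \cite{MSW} for the theory in normed spaces. In the multi-source Weber problem several centers are placed, and each site is served by its nearest center. Since the sites are rarely known exactly, one wants to know how far the centers move when the data are perturbed.

Hai, Long, Nam and Yen \cite{HLNY} studied this question for distances given by a Minkowski function, extending earlier Euclidean results. They proved that the optimal value is Lipschitz and that the global solution mapping is upper semicontinuous at pairwise distinct demand points \cite[Theorems 3.3 and 4.6]{HLNY}. For a strictly convex unit ball, they also obtained inner semicontinuity of the local solution mapping at every local solution with no tied demand point and no collinear nonempty cluster \cite[Theorem 5.7]{HLNY}. We call such solutions \emph{regular}. Set-valued targets are treated in \cite{LNTT}. The semicontinuity theorems of \cite{HLNY} carry no rate.

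The closest obstructions known to us are due to Bednov, Borodin and Chesnokova \cite{BBC}. They showed, among other things, that the Fermat--Torricelli point of three sites is Lipschitz in every smooth strictly convex normed plane, but not in every such three-dimensional space. This rules out a Lipschitz estimate valid for all data. It leaves open weaker rates, and estimates valid for \emph{almost all} data. The latter look plausible: with one center the optimal value is convex, so the dual solution is pointwise Lipschitz almost everywhere by Alexandrov's theorem.

We show that the primal solution has no such regularity. Let $n\ge3$ and let $\omega(r)$ tend to zero as slowly as we wish. A typical gauge or norm, in the sense of Baire category, is smooth and strictly convex and has the following property. For almost all data, at every regular local solution with a serving center that is not a demand point, there are radii $r\to0$ such that a proportion $1-o(1)$ of the perturbations of size at most $r$ move the solution by more than $\omega(r)$. Typical convex bodies are known to be irregular in many ways; the long shadow boundaries in \cite{GS} are a related phenomenon. However, irregularity of the unit ball alone does not explain our result, because it is false in the plane. We also find the best H\"older exponent that holds almost everywhere for all gauges with convexity of power type $q>2$ in dimension $n\ge3$. It equals $2/q$.

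Section~\ref{sec2} collects the tools and formulates the problem. Section~\ref{sec3} proves the instability theorem for one center, and Section~\ref{sec4} transfers it to the local and global solution mappings. Section~\ref{sec5} treats the plane and the exponent $2/q$. Section~\ref{sec6} contains closing remarks.

We write $\|\cdot\|$ for the Euclidean norm, $\B[c;r]$ for a closed ball, and $|A|$ for the Lebesgue measure of $A$. The uniform probability on $\B[c;r]$ is $\mathbb P_{c,r}$. A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$.

\section{Auxiliary results and problem settings}\label{sec2}

Throughout, $n\ge2$, $m\ge3$, $I=\{1,\dots,m\}$, and $a=(a^1,\dots,a^m)\in\R^{nm}$ is the vector of demand points.

\subsection{Auxiliary results}

\begin{Definition}
A \emph{gauge} is the Minkowski function $\rho(v)=\inf\{t\ge0\mid v\in tF\}$ of a compact convex set $F\subset\R^n$ with $0\in\operatorname{int}F$. It is \emph{strictly convex} if $F$ is, and \emph{smooth} if it is differentiable away from $0$. The space of gauges, with the metric $d(\rho,\rho')=\max_{\|v\|=1}|\rho(v)-\rho'(v)|$, is denoted by $\G$. The subspace of norms is $\G_s$.
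\end{Definition}

In terms of the polar set $F^\circ$,
\[
\rho(v)=\max_{u\in F^\circ}\la u,v\ra,\qquad
\partial\rho(v)=\{u\in F^\circ\mid\la u,v\ra=\rho(v)\}.
\]
If $\rho$ is strictly convex, two nonzero vectors have a common subgradient only when they are positive multiples of each other. Both $\G$ and $\G_s$ are open subsets of complete separable metric spaces. A subset is \emph{residual} if its complement is meager; residual sets are dense.

\begin{lemma}[Klee \cite{Klee}]\label{klee}
The smooth strictly convex elements are residual in $\G$ and in $\G_s$.
\end{lemma}

\begin{lemma}\label{hess}
Let $\psi$ be positively homogeneous on a Euclidean space of dimension at least two and $C^2$ away from $0$. If its Hessian has norm at most $M$ on the unit sphere, then $M\|\cdot\|+\psi$ is convex.
\end{lemma}

\begin{proof}
At a unit vector $y$, the Hessians of $\psi$ and $\|\cdot\|$ annihilate $y$, and the second is the identity on $y^\perp$. So the function is convex on every line missing $0$, and by continuity on every line.
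\end{proof}

We shall temporarily give each demand point its own gauge. For $\br=(\rho_1,\dots,\rho_m)\in\G^m$, put
\[
W_{\br}(a)=\operatorname*{argmin}_{x\in\R^n}\sum_{i\in I}\rho_i(x-a^i).
\]
We write $W_\rho$ when all $\rho_i$ equal $\rho$. The set $W_{\br}(a)$ is nonempty, compact and convex. The mapping $(\br,a)\mapsto W_{\br}(a)$ is locally bounded and has closed graph, so it is upper semicontinuous. Moreover, $x\in W_{\br}(a)$ if and only if there are
\begin{equation}\label{opt}
u_i\in\partial\rho_i(x-a^i)\quad(i\in I)\qquad\text{with}\qquad\sum_{i\in I}u_i=0.
\end{equation}

Let $\rho$ be strictly convex. If $W_\rho(a)$ contains two points, each summand is affine between them, so all demand points lie on the line through them; compare \cite[Lemma 5.6]{HLNY}. Thus $W_\rho$ is single-valued and continuous at noncollinear data, and the set
\[
\Omega_m(\rho)=\{a\in\R^{nm}\mid a^1,\dots,a^m\text{ are not collinear},\ W_\rho(a)\ne a^i\text{ for all }i\}
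\]
is open.

\begin{lemma}\label{null}
Let $\rho$ be strictly convex. For almost every $a\in\Omega_m(\rho)$, the vectors $v_i=W_\rho(a)-a^i$ have the following properties.
\begin{enumerate}
\item[\rm(i)] No two of them are positive multiples of each other.
\item[\rm(ii)] If $\rho$ is a norm, they are pairwise linearly independent, unless $(n,m)=(2,4)$ and $W_\rho(a)$ is the crossing point of the diagonals of a convex quadrilateral formed by the data.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $x=W_\rho(a)$. If $v_1$ is a positive multiple of $v_2$, then \eqref{opt} gives $x\in W_\rho(a^2,a^2,a^3,\dots,a^m)$. This set is a point or lies on a line through $a^2$. Since $x\neq a^2$ and $a^1$ is on the line through $x$ and $a^2$, the point $a^1$ is confined to a line determined by the other data. Fubini's theorem gives (i).

Let $\rho$ be a norm and let $v_1$ be a negative multiple of $v_2$. For almost every $a$, $\rho$ is differentiable at $a^1-a^2$. Then $u_1+u_2=0$ in \eqref{opt}, so $x$ is optimal for the data $a^3,\dots,a^m$. If $m=3$, this gives $x=a^3$, which is excluded. If $m=4$, the open segments $(a^1,a^2)$ and $(a^3,a^4)$ cross at $x$, which is a null event when $n\ge3$. If $m\ge5$, almost every $(a^3,\dots,a^m)$ determines $x$, and $a^1$ is again confined to a line.
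\end{proof}

The next lemma will take us from $m$ gauges back to one.

\begin{lemma}\label{glue}
Let $\rho$ be strictly convex, let $D_1,\dots,D_m$ be pairwise disjoint nonempty compact subsets of the Euclidean unit sphere, and let $\varepsilon>0$. If $\rho_1,\dots,\rho_m\in\G$ are sufficiently close to $\rho$, there is $\rho'\in\G$ with $d(\rho',\rho)<\varepsilon$ and $\rho'=\rho_i$ on $D_i$ for all $i$. If $\rho$ is a norm and the $2m$ sets $\pm D_i$ are pairwise disjoint, $\rho'$ can be chosen to be a norm.
\end{lemma}

\begin{proof}
Put $\sigma_i(v)=\max\{\la u,v\ra\mid u\in\partial\rho_i(w),\ w\in D_i\}$. Then $\sigma_i\le\rho_i$, with equality on $D_i$. When the $\rho_i$ are close enough to $\rho$, we have $\sigma_i<\rho_{i'}$ on $D_{i'}$ for all $i'\ne i$. Otherwise a passage to the limit would give a common subgradient of $\rho$ at two distinct unit vectors. Fix $\eta\in(0,1)$ with $d((1-\eta)\rho,\rho)<\varepsilon$, and require also that $\rho_i\ge(1-\eta)\rho$ and $d(\rho_i,\rho)<\varepsilon$. Then
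\[
\rho'=\max\{(1-\eta)\rho,\sigma_1,\dots,\sigma_m\}
\]
works. In the symmetric case, add the sets $-D_i$ with the gauges $v\mapsto\rho_i(-v)$. The resulting maximum is even.
\end{proof}

\subsection{Generalized multi-source Weber problems}

Let $\rho\in\G$, $1\le k\le m$ and $J=\{1,\dots,k\}$. The problem is
\begin{equation}\label{gmwp}
\min_{x\in\R^{nk}}\ f(x,a)=\sum_{i\in I}\min_{j\in J}\rho(x^j-a^i).
\end{equation}
Its optimal value and its sets of global and local solutions are denoted by $\mathcal V(a)$, $S(a)$ and $S_{loc}(a)$.

\begin{Definition}
For $\bar x\in S_{loc}(\bar a)$, the \emph{cluster} $I_j$ consists of the indices $i$ for which $\bar x^j$ is a nearest center to $\bar a^i$. The center $\bar x^j$ is \emph{serving} if $I_j\ne\emptyset$. The solution $\bar x$ is \emph{regular} if the clusters are pairwise disjoint and the demand points of each nonempty cluster are not collinear.
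\end{Definition}

These are conditions (i) and (ii) of \cite[Theorem 5.7]{HLNY}. Write $a_{I_j}=(a^i)_{i\in I_j}$.

\begin{lemma}\label{reduce}
Let $\rho$ be strictly convex and let $\bar x\in S_{loc}(\bar a)$ be regular. For $a$ near $\bar a$, put $x^j(a)=W_\rho(a_{I_j})$ if $I_j\ne\emptyset$, and $x^j(a)=\bar x^j$ otherwise. Then $x(\bar a)=\bar x$ and, for $a$ near $\bar a$,
\[
\dist(\bar x,S_{loc}(a))=\|x(a)-\bar x\|=\dist(x(a),S_{loc}(\bar a)).
\]
\end{lemma}

\begin{proof}
Since there are no ties, $f(x,a)=\sum_j\sum_{i\in I_j}\rho(x^j-a^i)$ on an open neighborhood $V\times U$ of $(\bar x,\bar a)$. By convexity, for $a\in U$ a point $x\in V$ is a local solution exactly when $x^j\in W_\rho(a_{I_j})$ for all nonempty $I_j$. Since $x(a)\to\bar x$, points outside $V$ do not affect either distance.
\end{proof}

\section{Instability for typical gauges with one center}\label{sec3}

In this section $n\ge3$, and a modulus $\omega$ is fixed. We start from polyhedral gauges, for which the solution is locally linear in the data almost everywhere. We then change one gauge so that the solution oscillates in a direction along which all the other summands are affine. The following notion records the oscillation at one scale.

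\begin{Definition}
Let $\ell\in\mathbb N$. A tuple $\br\in\G^m$ is \emph{$\ell$-rough at $a$} if there are $r\in(0,1/\ell)$ and a compact set $T\subset\B[0;r]\subset\R^{nm}$ with $\mathbb P_{0,r}(T)>1-1/\ell$ such that
\[
\|x'-x\|>\omega(r)\quad\text{for all }h\in T,\ x\in W_{\br}(a),\ x'\in W_{\br}(a+h).
\]
\end{Definition}

By upper semicontinuity and the compactness of $T$, this is an open condition on $(\br,a)$. It becomes stronger as $\ell$ increases.

Suppose now that each $\rho_i$ is polyhedral, with polar polytope $P_i$. For a nonempty face $G_i$ of $P_i$, possibly $P_i$ itself, let $L_i=\operatorname{span}(G_i-G_i)$ be its direction space. A \emph{type} is a tuple of faces $\tau=(G_1,\dots,G_m)$ such that
\[
\R^n=L_1\oplus\dots\oplus L_m,\qquad 0\in G_1+\dots+G_m.
\]
It determines unique points $u_i^\tau\in G_i$ with zero sum, and the projections $\Pi_i^\tau$ onto $L_i$ along the other summands. Call $\br$ \emph{nondegenerate} if
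\begin{enumerate}
\item[(N1)] every tuple of faces with $0\in\sum_iG_i$ satisfies $\sum_iL_i=\R^n$;
\item[(N2)] for all types $\tau,\sigma$ and all $i$, $u_i^\tau=u_i^\sigma$ implies $\Pi_i^\tau=\Pi_i^\sigma$.
\end{enumerate}
By (N1), $u_i^\tau$ lies in the relative interior of $G_i$. The point $X_\tau a=\sum_i(\Pi_i^\tau)^\top a^i$ is the unique $x$ with $x-a^i\in L_i^\perp$ for all $i$. Define the \emph{cell}
\[
C_\tau=\{a\in\R^{nm}\mid\partial\rho_i(X_\tau a-a^i)=G_i\text{ for all }i\}.
\]
It is open, because $\{v\mid\partial\rho_i(v)=G_i\}$ is open in $L_i^\perp$. By \eqref{opt}, $X_\tau a\in W_{\br}(a)$ on $C_\tau$.

\begin{lemma}\label{cells}
Nondegenerate polyhedral tuples are dense in $\G^m$. For each of them, the cells cover almost all of $\R^{nm}$.
\end{lemma}

\begin{proof}
Take a polyhedral tuple and replace every $P_i$ by $P_i+c$, with $c$ small. Condition (N1) fails only if $-mc$ belongs to one of finitely many lower-dimensional polytopes. For faces whose direction spaces have direct sum $\R^n$, the points of $\operatorname{aff}(G_i+c)$ with zero sum are
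\[
u_i(c)=u_i(0)+c-m\Pi_ic.
\]
Two such affine functions with different $\Pi_i$ agree only on a null set. So almost every $c$ gives (N1) and (N2).

Now let $\br$ be nondegenerate, take $x\in W_{\br}(a)$, and put $G_i=\partial\rho_i(x-a^i)$. Then $0\in\sum_iG_i$ and $x-a^i\in L_i^\perp$. The data $a$ for which the latter inclusions hold for some $x$ form a subspace of dimension at most $n+nm-\sum_i\dim L_i$. Hence $\sum_i\dim L_i\le n$ for almost every $a$. By (N1), these faces then form a type, whose cell contains $a$.
\end{proof}

Let $C^{(i)}$ be the union of the cells whose type satisfies $1\le\dim G_i\le n-2$. The next lemma is the main construction.

\begin{lemma}\label{key}
Let $\br$ be a nondegenerate polyhedral tuple and let $i\in I$. There is a null set $A_i$ with the following property. For every $\ell$ and every compact $K\subset C^{(i)}\setminus A_i$, there are tuples arbitrarily close to $\br$ that are $\ell$-rough at all points of $K$.
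\end{lemma}

\begin{proof}
Take $i=1$, and let $\mathcal T$ be the set of types with $1\le\dim G_1\le n-2$. Only $\rho_1$ will be changed.

\medskip\noindent\textbf{Step 1: the new gauge.}
Let $\mathcal P$ consist of the vertices of $P_1$ and the points $u_1^\tau$, $\tau\in\mathcal T$. The latter are not vertices. Put $\Pi_p=0$ for a vertex $p$, and $\Pi_p=\Pi_1^\tau$ for $p=u_1^\tau$. This is well defined by (N2). In both cases the range of $\Pi_p$ is the direction space of the smallest face containing $p$. We have
\[
\R^n=Y_p\oplus E_p,\qquad Y_p=\ker\Pi_p^\top,\quad E_p=\operatorname{im}\Pi_p^\top.
\]
For $p=u_1^\tau$, we have $\dim Y_p\ge2$ and $\dim E_p\ge1$. Choose unit vectors $b_p\in Y_p$ and $e_p\in E_p$. For $t\in(0,1)$ and $N\in\mathbb N$, define $\Psi_p:Y_p\to E_p$ by $\Psi_p(0)=0$ and
\[
\Psi_p(y)=t\la p,y\ra\,\Pi_p^\top p+t^2\|y\|\sin\Big(N\frac{\la b_p,y\ra}{\|y\|}\Big)e_p.
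\]
For a vertex put $\Psi_p=0$. Writing $v=y+z$ with $y\in Y_p$ and $z\in E_p$, set
\begin{equation}\label{piece}
g_p(v)=\la p,v\ra-\frac t2\|p\|^2\la p,y\ra+t^2\|y\|+\delta\|z-\Psi_p(y)\|.
\end{equation}
The sum of the last two terms is
\[
\max_{\|e\|\le1}\big(t^2\|y\|-\delta\la e,\Psi_p(y)\ra+\delta\la e,z\ra\big).
\]
By Lemma~\ref{hess}, we can therefore choose $\delta=\delta(t,N)\in(0,t^2]$ so that every $g_p$ is convex. Put
\[
\rho_1'=\max_{p\in\mathcal P}g_p,\qquad \br'=(\rho_1',\rho_2,\dots,\rho_m).
\]
Then $\rho_1'=\rho_1+O(t)$ on the unit sphere, so $\rho_1'$ is a gauge for small $t$. Here and in Steps 2 and 3, all bounds are independent of $N$.

For $\tau\in\mathcal T$ and $p=u_1^\tau$, the linear map $y_\tau(a)=X_\tau a-a^1$ is onto $Y_p$, as one sees by taking $a^2=\dots=a^m=0$. Since $\dim Y_p\ge2$, the subspace $\{a\mid y_\tau(a)\in\R b_p\}$ is proper. Let $A_1$ be the union of these subspaces. Write $K=\bigcup_{\tau\in\mathcal T}K_\tau$ with compact $K_\tau\subset C_\tau\setminus A_1$, and choose compact neighborhoods $K'_\tau\subset C_\tau\setminus A_1$ of the $K_\tau$. We claim that, for all sufficiently small $t$ and all $N$,
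\begin{equation}\label{formula}
W_{\br'}(a)=\{X_\tau a+\Psi_p(y_\tau(a))\}\qquad(a\in K'_\tau,\ p=u_1^\tau).
\end{equation}

\medskip\noindent\textbf{Step 2: the piece $g_p$ is active.}
Fix $\tau=(G_1,\dots,G_m)\in\mathcal T$ and $a\in K'_\tau$. Put $y=y_\tau(a)$ and $s=\rho_1(y)=\la p,y\ra$. Since $G_1\ne P_1$, we have $y\ne0$, so $s$ is bounded away from zero on $K'_\tau$. Let
\[
v=y+\Psi_p(y)=y+ts\,\Pi_p^\top p+O(t^2).
\]
If $p'\in\mathcal P\setminus G_1$, then $g_p(v)-g_{p'}(v)=\rho_1(y)-\la p',y\ra+O(t)$. This is positive for small $t$, uniformly on $K'_\tau$.

If $p'\in\mathcal P\cap G_1$, then $\la p',y\ra=s$. Also $y\in L_1^\perp\subset Y_{p'}$, so the $Y_{p'}$-component of $v$ is $y+O(t)$. Hence
\[
g_{p'}(v)=s+ts\Big(\la\Pi_pp',p\ra-\frac12\|p'\|^2\Big)+O(t^2).
\]
Since $\Pi_p(p-p')=p-p'$, it follows that
\[
g_p(v)-g_{p'}(v)=\frac{ts}2\|p-p'\|^2+O(t^2).
\]
The set $\mathcal P$ is finite, so $\rho_1'(v)=g_p(v)$ for small $t$.

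\medskip\noindent\textbf{Step 3: proof of \eqref{formula}.}
Put $v_i=X_\tau a-a^i$, and write an arbitrary point as $x=X_\tau a+\xi+z$ with $\xi\in Y_p$ and $z\in E_p$. The polytope $H=G_2+\dots+G_m$ has direction space $\ker\Pi_p=E_p^\perp$ and contains $-p$ in its relative interior. As $Y_p\cap E_p=\{0\}$, there is $\kappa>0$, depending only on $\tau$, such that
\begin{equation}\label{others}
\sum_{i\ge2}\big(\rho_i(x-a^i)-\rho_i(v_i)\big)\ge\max_{u\in H}\la u,\xi+z\ra\ge-\la p,\xi+z\ra+\kappa\|\xi\|.
\end{equation}
Equality holds throughout when $\xi=0$ and $z$ is small, uniformly on $K'_\tau$. Indeed, $E_p\subset L_i^\perp$ for $i\ge2$, so $\partial\rho_i(v_i+z)=G_i$.

For small $t$, the second and third terms of \eqref{piece} together are $\kappa/2$-Lipschitz on $Y_p$. Adding $\rho_1'(x-a^1)\ge g_p(y+\xi+z)$ to \eqref{others}, we obtain
\[
\rho_1'(x-a^1)+\sum_{i\ge2}\rho_i(x-a^i)\ge c(a)+\frac\kappa2\|\xi\|+\delta\|z-\Psi_p(y+\xi)\|,
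\]
where $c(a)=\sum_{i\in I}\rho_i(v_i)-\frac{ts}2\|p\|^2+t^2\|y\|$. By Step 2 and the equality case of \eqref{others}, the left side equals $c(a)$ at $\xi=0$, $z=\Psi_p(y)$. At every other point the right side exceeds $c(a)$. This proves \eqref{formula}.

\medskip\noindent\textbf{Step 4: roughness.}
Fix a small $t$ and let $N\to\infty$. Put $\theta(a)=\la b_p,y_\tau(a)\ra/\|y_\tau(a)\|$. Its gradient does not vanish on $K'_\tau$, by the choice of $A_1$. With $\alpha=N\theta(a)$, formula \eqref{formula} and Taylor's theorem give
\[
W_{\br'}(a+h/N)-W_{\br'}(a)=t^2\|y_\tau(a)\|\big[\sin(\alpha+\la\nabla\theta(a),h\ra)-\sin\alpha\big]e_p+O(1/N),
\]
uniformly for $a\in K_\tau$ and $\|h\|\le1$. If the left side has norm at most $\omega(1/N)$, then the bracket has absolute value at most $\varepsilon_N$, where $\varepsilon_N\to0$ does not depend on $a$ or $h$. The identity $\sin(\alpha+\gamma)-\sin\alpha=2\sin(\gamma/2)\cos(\alpha+\gamma/2)$ then places $\la\nabla\theta(a),h\ra$ within $O(\sqrt{\varepsilon_N})$ of
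\[
2\pi\mathbb Z\cup(\pi-2\alpha+2\pi\mathbb Z).
\]
Such $h$ lie in a bounded number of slabs of width $O(\sqrt{\varepsilon_N})$. Thus, for large $N$, $\br'$ is $\ell$-rough at every point of $K$, with $r=1/N$.
\end{proof}

For a compact set $Q\subset\R^{nm}$, put
\[
\beta_{\ell,Q}(\br)=\big|\{a\in Q\mid\br\text{ is not $\ell$-rough at }a\}\big|.
\]
Roughness on a compact set survives small changes of $\br$. By inner regularity of Lebesgue measure, $\beta_{\ell,Q}$ is therefore upper semicontinuous. We now improve it by a fixed fraction, as is customary in the Baire category method for differential inclusions; see \cite{Kir}.

\begin{lemma}\label{iterate}
Let $\mathcal O\subset\G^m$ be open and nonempty. Suppose that $W_{\br}(a)$ contains no demand point whenever $\br\in\mathcal O$ and $a\in Q$. Then $\inf_{\mathcal O}\beta_{\ell,Q}=0$ for every $\ell$.
\end{lemma}

\begin{proof}
Suppose the infimum is $b>0$. By upper semicontinuity and Lemma~\ref{cells}, some nondegenerate polyhedral $\br\in\mathcal O$ has $\beta_{\ell,Q}(\br)<b+b/(4m)$. Let $R\subset Q$ be the set where it is not $\ell$-rough, so that $|R|\ge b$. Choose a compact $Q_0\subset Q\setminus R$ with $|Q\setminus Q_0|<b+b/(4m)$.

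Almost every $a\in R$ lies in a cell $C_\tau$. All vectors $X_\tau a-a^i$ are nonzero, so all faces of $\tau$ have dimension less than $n$. These dimensions sum to $n$. Hence at least two are positive, and the smallest positive one is at most $\lfloor n/2\rfloor\le n-2$. This is where $n\ge3$ is used. Consequently, $|R\cap C^{(i)}|\ge b/m$ for some $i$.

Choose a compact $K\subset(R\cap C^{(i)})\setminus A_i$ with $|K|\ge b/(2m)$. Lemma~\ref{key} gives $\br'\in\mathcal O$ that is $\ell$-rough on $K$ and so close to $\br$ that it is still $\ell$-rough on $Q_0$. Then $\beta_{\ell,Q}(\br')\le|Q\setminus Q_0|-|K|<b$, a contradiction.
\end{proof}

We can now prove the central result.

\begin{theorem}\label{main}
Let $n\ge3$, let $\omega$ be a modulus, and let $\mathcal X$ be $\G$ or $\G_s$. There is a residual set $\mathcal R\subset\mathcal X$ of smooth strictly convex gauges such that, for every $\rho\in\mathcal R$, every $m\ge3$ and almost every $\bar a\in\Omega_m(\rho)$,
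\begin{equation}\label{rough}
\limsup_{r\downarrow0}\ \mathbb P_{\bar a,r}\big\{a\mid\|W_\rho(a)-W_\rho(\bar a)\|>\omega(r)\big\}=1.
\end{equation}
\end{theorem}

\begin{proof}
It suffices to treat one $m$. Let $\Sigma$ be the set of pairs $(\rho,a)$ such that $\rho\in\mathcal X$ is strictly convex, $a\in\Omega_m(\rho)$, and the vectors $W_\rho(a)-a^i$ have distinct directions. If $\mathcal X=\G_s$, require them to be pairwise linearly independent.

Fix $(\rho_0,a_0)\in\Sigma$. Choose small closed spherical caps $D_i$ around these directions, disjoint as required in Lemma~\ref{glue}. By upper semicontinuity there is $s>0$ such that
\begin{equation}\label{cones}
W_{\br}(a)-a^i\subset\operatorname{int}\{tv\mid t>0,\ v\in D_i\}\qquad(i\in I)
\end{equation}
whenever $\max_id(\rho_i,\rho_0)<s$ and $a\in\B[a_0;2s]$. Put $\mathcal U=\{\rho\in\mathcal X\mid d(\rho,\rho_0)<s\}$ and $Q=\B[a_0;s]$. For $\ell>1/s$, consider the open set
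\[
\mathcal U_\ell=\{\rho\in\mathcal U\mid\beta_{\ell,Q}(\rho,\dots,\rho)<1/\ell\}.
\]

We show that it is dense in $\mathcal U$. Take a strictly convex $\rho\in\mathcal U$. By \eqref{cones} and Lemma~\ref{iterate}, there is $\br$ arbitrarily close to $(\rho,\dots,\rho)$ with $\beta_{\ell,Q}(\br)<1/\ell$. Lemma~\ref{glue} gives $\rho'\in\mathcal U$, close to $\rho$, with $\rho'=\rho_i$ on $D_i$. For $a\in\B[a_0;2s]$, \eqref{cones} shows that the objectives of $\rho'$ and $\br$ agree on a neighborhood of the compact set $W_{\br}(a)$. Both objectives are convex, so $W_{\rho'}(a)=W_{\br}(a)$. Since $1/\ell<s$, we get $\rho'\in\mathcal U_\ell$.

Thus $\mathcal U\setminus\bigcap_{\ell>1/s}\mathcal U_\ell$ is meager. Since $\beta_{\ell,Q}$ is nondecreasing in $\ell$, it vanishes for all $\ell$ on this intersection. Hence every gauge in the intersection is $\ell$-rough for all $\ell$ at almost every point of $Q$.

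The space $\mathcal X\times\R^{nm}$ is separable and metric, so countably many of the sets $\mathcal U\times\operatorname{int}Q$ cover $\Sigma$. Remove the corresponding meager sets from the residual set of Lemma~\ref{klee}, and call the remainder $\mathcal R$. For $\rho\in\mathcal R$, Lemma~\ref{null} gives $(\rho,\bar a)\in\Sigma$ for almost every $\bar a\in\Omega_m(\rho)$. So at almost every such $\bar a$ the gauge is $\ell$-rough for all $\ell$, which implies \eqref{rough}.
\end{proof}

\begin{remark}\label{nonempty}
The open set $\Omega_m(\rho)$ in Theorem~\ref{main} is never empty. By the intermediate value theorem, an interior point of $F^\circ$ is the midpoint of a chord in any plane through it. For even $m$, take the endpoints of $m/2$ chords with midpoint $0$, not all the same. For odd $m$, take a boundary point $u_1$ of least norm and $(m-1)/2$ copies of the endpoints of a chord with midpoint $-u_1/(m-1)$, in a plane avoiding $u_1$. This gives boundary points $u_1,\dots,u_m$ with zero sum, at least three of them distinct. Choose $v_i\ne0$ with $\nabla\rho(v_i)=u_i$. These vectors have at least three directions, so they can be scaled to be noncollinear. For $a^i=-v_i$, \eqref{opt} gives $W_\rho(a)=0$.
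\end{remark}

\begin{remark}
Take $\omega(r)=1/\log(1/r)$ for small $r$. By \eqref{rough} and the Lebesgue density theorem, for a typical norm $W_\rho$ is not H\"older, of any order, on any subset of $\Omega_m(\rho)$ of positive measure. Such norms exist arbitrarily close to the Euclidean one. This strengthens the three-dimensional failure of Lipschitz continuity in \cite{BBC}.

The set $\mathcal R$ must depend on $\omega$, since $W_\rho$ is uniformly continuous on compact subsets of $\Omega_m(\rho)$. Solutions at demand points must also be excluded. For gauges near the Euclidean norm and data near a triangle with an angle above $120^\circ$, the solution is the vertex of that angle.
\end{remark}

\section{Instability of local and global solution mappings}\label{sec4}

The same gauges work for all numbers of centers and demand points.

\begin{theorem}\label{multi}
Let $n\ge3$, $\omega$ and $\mathcal R$ be as in Theorem~\ref{main}, and consider \eqref{gmwp} with $\rho\in\mathcal R$. For almost every $\bar a\in\R^{nm}$, the following statements hold for every regular $\bar x\in S_{loc}(\bar a)$ having a serving center that is not a demand point.
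\begin{enumerate}
\item[\rm(i)] $\displaystyle\limsup_{r\downarrow0}\mathbb P_{\bar a,r}\{a\mid\dist(\bar x,S_{loc}(a))>\omega(r)\}=1$.
\item[\rm(ii)] If also $\bar x\in S(\bar a)$, then
\[
\limsup_{r\downarrow0}\mathbb P_{\bar a,r}\{a\mid S(a)\not\subset S(\bar a)+\B[0;\omega(r)]\}=1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For every $I'\subset I$ with at least three elements, discard the data $\bar a$ for which $\bar a_{I'}$ lies in the exceptional null set of Theorem~\ref{main}. For every partition $\pi$ of $I$, discard also the points of the closed set
\[
A_\pi=\Big\{a\ \Big|\ \mathcal V(a)=\sum_{I'\in\pi}\min_{z\in\R^n}\sum_{i\in I'}\rho(z-a^i)\Big\}
\]
that are not density points of $A_\pi$. Only a null set has been discarded.

Let $\bar x^j$ be a serving center that is not a demand point. Then \eqref{rough} holds at $\bar a_{I_j}$. The $I_j$-marginal of $\mathbb P_{\bar a,r}$ is at most a constant, independent of $r$, times $\mathbb P_{\bar a_{I_j},r}$. Applying this to the complementary events, we find radii $r\to0$ along which
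\[
\mathbb P_{\bar a,r}\{a\mid\|x(a)-\bar x\|>\omega(r)\}\to1,
\]
with $x(a)$ as in Lemma~\ref{reduce}. That lemma gives (i).

If $\bar x\in S(\bar a)$, then $\bar a\in A_\pi$ for the partition $\pi$ into nonempty clusters. Hence $\mathbb P_{\bar a,r}(A_\pi)\to1$. For $a\in A_\pi$ near $\bar a$ we have $x(a)\in S(a)$, and Lemma~\ref{reduce} gives $\dist(x(a),S(\bar a))\ge\|x(a)-\bar x\|$. This proves (ii).
\end{proof}

\begin{remark}
If $m\ge3k$, solutions satisfying the hypotheses of both parts exist for a nonempty open set of data: place $k$ configurations from Remark~\ref{nonempty} far apart. Thus no prescribed rate can be added to Theorem 4.6 or Theorem 5.7 of \cite{HLNY}, even for data drawn from a density.
\end{remark}

\section{Almost-everywhere stability under additional assumptions}\label{sec5}

We first show that the restriction on the dimension is necessary. For three points and smooth strictly convex norms, a global Lipschitz estimate was proved in \cite{BBC}.

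\begin{proposition}\label{plane}
Let $n=2$ and let $\rho$ be strictly convex. If $\bar a\in\Omega_m(\rho)$ and the vectors $W_\rho(\bar a)-\bar a^i$ are pairwise linearly independent, then $W_\rho$ is Lipschitz near $\bar a$. If $\rho$ is a norm, $W_\rho$ is Lipschitz near almost every point of $\Omega_m(\rho)$.
\end{proposition}

\begin{proof}
Let $\gamma>0$ be smaller than all angles between the lines spanned by these vectors. Take $a,a'$ near $\bar a$, with solutions $x,x'$ and subgradients $u_i,u_i'$ as in \eqref{opt}. Put $v_i=x-a^i$, $v_i'=x'-a'^i$ and $\Delta_i=u_i'-u_i$. Since $\la\Delta_i,v_i\ra\le0\le\la\Delta_i,v_i'\ra$, the vector $\Delta_i$ is orthogonal to some $w_i\in[v_i,v_i']$. By continuity, the lines $\R w_i$ make pairwise angles greater than $\gamma$.

Suppose that $h=x'-x$ satisfies $\|h\|\sin(\gamma/2)>\|a'-a\|$. Renumber so that $\R w_1$ makes the smallest angle with $h$, and choose $e=\pm w_1$ with $\la e,h\ra\ge0$. For $i\ne1$, the vectors $e$ and $h$ lie in the same open half-plane bounded by $\R w_i$, and $\dist(h,\R w_i)\ge\|h\|\sin(\gamma/2)$. So $v_i'-v_i=h-(a'^i-a^i)$ lies in that half-plane too. In particular, $v_i$ and $v_i'$ are linearly independent, and strict convexity gives $\la\Delta_i,v_i'-v_i\ra>0$. Hence $\la\Delta_i,e\ra>0$ for $i\ne1$, while $\la\Delta_1,e\ra=0$. This contradicts $\sum_i\Delta_i=0$.

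The second assertion follows from Lemma~\ref{null}(ii). In the exceptional case there, the crossing point of the diagonals remains optimal nearby and depends smoothly on the data.
\end{proof}

The first assertion applies at an equilateral triangle for all strictly convex gauges near the Euclidean norm. So Theorem~\ref{main} fails for $n=2$ in both $\G$ and $\G_s$.

In higher dimensions a rate is restored by quantifying strict convexity.

\begin{Definition}
A gauge has \emph{convexity of power type $q\ge2$} if there is $c>0$ such that $\rho((v+v')/2)\le1-c\|v-v'\|^q$ whenever $\rho(v)=\rho(v')=1$.
\end{Definition}

The next estimate follows the classical comparison of convexity and smoothness for metric projections \cite{Bj}, with Alexandrov's theorem replacing the smoothness assumption. That theorem says that a finite convex function has a second-order Taylor expansion almost everywhere \cite[Section 6.4]{EG}.

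\begin{proposition}\label{upper}
Let $\rho$ have convexity of power type $q\ge2$. For almost every $\bar a$ and every regular $\bar x\in S_{loc}(\bar a)$,
\[
\dist(\bar x,S_{loc}(a))=O(\|a-\bar a\|^{2/q})\quad\text{as }a\to\bar a.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{reduce} and Fubini's theorem, we may take $k=1$. Then $\mathcal V$ is convex. Let $\bar a$ be noncollinear data at which it has a second-order expansion, and take $u_i$ from \eqref{opt} at $\bar a$. With $v_i=W_\rho(a)-a^i$,
\[
\sum_i\big(\rho(v_i)-\la u_i,v_i\ra\big)=\mathcal V(a)+\sum_i\la u_i,a^i\ra.
\]
Each term on the left is nonnegative and vanishes at $\bar a$. So the right side has a minimum of value zero at $\bar a$, and it is $O(\|a-\bar a\|^2)$. If $\bar v_i=\bar x-\bar a^i\ne0$, convexity of power type $q$ gives
\[
\rho(v_i)-\la u_i,v_i\ra\ge2c\,\rho(v_i)\Big\|\frac{v_i}{\rho(v_i)}-\frac{\bar v_i}{\rho(\bar v_i)}\Big\|^q.
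\]
Hence $\dist(W_\rho(a)-\bar x,\R\bar v_i)=O(\|a-\bar a\|^{2/q})$. Two of the $\bar v_i$ are linearly independent, and the estimate follows.
\end{proof}

This exponent is optimal, already for $k=1$ and $m=3$. The norm constructed below is not smooth.

\begin{theorem}\label{sharp}
Let $n\ge3$ and $q>2$. There are a norm $\rho$ with convexity of power type $q$ and a nonempty open set $O\subset\Omega_3(\rho)$ such that, for almost every $\bar a\in O$ and every $\alpha>2/q$,
\[
\limsup_{a\to\bar a}\frac{\|W_\rho(a)-W_\rho(\bar a)\|}{\|a-\bar a\|^\alpha}=\infty.
\]
\end{theorem}

\begin{proof}
The letters $c,C$ denote positive constants that may change from line to line.

\medskip\noindent\textbf{Step 1: an oscillating family of curves.}
Form a Cantor set in $[0,1]$ by repeatedly keeping the two end subintervals of relative length $2^{1-q}<1/2$. Its Cantor function $\Phi:[0,1]\to[0,1]$ is nondecreasing, onto, H\"older of order $1/(q-1)$, and satisfies $\Phi(1-\lambda)=1-\Phi(\lambda)$. The function $\sin(2^{\nu+1}\pi\Phi)$ vanishes outside the intervals of generation $\nu$ and is odd about the midpoint of each. Therefore
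\begin{equation}\label{cancel}
\Big|\int_0^\lambda\sin(2^{\nu+1}\pi\Phi(\mu))\,d\mu\Big|\le2^{\nu(1-q)}\qquad(0\le\lambda\le1).
\end{equation}
Put $N_\nu=2^{\nu q/2}$. For $\theta\in\R$ and $t\in[0,1]$, let
\[
Z(\theta,t)=1+t+\sum_{\nu\ge1}\frac{2^{-\nu}}{8\pi\nu^2}\sin(2^{\nu+1}\pi t)\cos(N_\nu\theta).
\]
Then $Z(\theta,0)=1$, $Z(\theta,1)=2$, and
\begin{equation}\label{Z}
\tfrac12\le\partial_tZ\le\tfrac32,\qquad|Z(\theta,t)-Z(\theta',t)|\le C|\theta-\theta'|^{2/q}.
\end{equation}
The last bound uses $|\cos N_\nu\theta-\cos N_\nu\theta'|\le2(N_\nu|\theta-\theta'|)^{2/q}$.

Define $H(\theta,\lambda)=\int_0^\lambda Z(\theta,\Phi(\mu))\,d\mu$. By \eqref{cancel}, the coefficient of $\cos(N_\nu\theta)$ in $H$ is at most $\nu^{-2}N_\nu^{-2}$ in absolute value. So the functions $H(\cdot,\lambda)$ are uniformly bounded in $C^2$. On $\R^{n-1}$ put
\[
h_\lambda(y)=\|y\|\big(M-H(y_1/\|y\|,\lambda)\big),\qquad h_\lambda(0)=0.
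\]
Using Lemma~\ref{hess}, fix $M\ge24$ so large that every $h_\lambda-\|\cdot\|$ is convex and $\|\nabla h_\lambda(\eta)-M\eta\|\le M/8$ for all unit vectors $\eta$.

\medskip\noindent\textbf{Step 2: prescribed subgradients.}
For a unit vector $\eta\in\R^{n-1}$ and $\lambda\in[0,1]$, set
\begin{equation}\label{pairs}
s=Z(\eta_1,\Phi(\lambda)),\qquad w=(\eta,s),\qquad u=(\nabla h_\lambda(\eta),1+\lambda).
\end{equation}
Since $0\le H(\eta_1,\lambda)\le\lambda s$, we have $M+1\le\la u,w\ra\le M+4$. Let $\Gamma_1$ be the set of all pairs $(w/\la u,w\ra,u)$. Put
\[
\Gamma_2=\big\{\big((0,\tfrac13),(\xi,3)\big)\mid\|\xi\|\le M/2\big\},\qquad
\Gamma=\Gamma_1\cup(-\Gamma_1)\cup\Gamma_2\cup(-\Gamma_2).
\]
The set $\Gamma$ is bounded, and $\la u,v\ra=1$ for $(v,u)\in\Gamma$. We claim that, for some $c_0>0$,
\begin{equation}\label{jet}
1-\la u,v'\ra\ge c_0\|v-v'\|^q\quad\text{for all }(v,u),(v',u')\in\Gamma.
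\end{equation}

If the pairs belong to different ones of the four parts, then
\[
\la u,v'\ra\le\max\Big\{\frac23,\ \frac{M/2+6}{M+1},\ \frac M{M+1}\Big\}<1.
\]
Here the last bound covers $\Gamma_1$ against $-\Gamma_1$ and uses $\la\nabla h_\lambda(\eta),-\eta'\ra\le h_\lambda(-\eta')\le M$. Within $\Gamma_2$, both sides of \eqref{jet} vanish. By symmetry, it remains to consider two pairs in $\Gamma_1$. For these,
\[
\la u'-u,w'\ra=\big[h_\lambda(\eta')-\la\nabla h_\lambda(\eta),\eta'\ra\big]+\int_\lambda^{\lambda'}\big(s'-Z(\eta_1',\Phi(\mu))\big)\,d\mu.
\]
The bracket is at least $1-\la\eta,\eta'\ra=\frac12\|\eta-\eta'\|^2$. Put $\Delta=|\Phi(\lambda')-\Phi(\lambda)|$. The integrand is zero or has the sign of $\lambda'-\lambda$. By \eqref{Z} and the H\"older continuity of $\Phi$, its absolute value is at least $\Delta/4$ on a subinterval of length $c\Delta^{q-1}$ next to $\lambda$. Using \eqref{Z} again, we get
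\[
\la u'-u,w'\ra\ge\tfrac12\|\eta-\eta'\|^2+c\Delta^q\ge c\|w-w'\|^q.
\]
In particular, $\la u,w\ra-\la u',w'\ra\le\la u,w-w'\ra$, and the same holds with the pairs exchanged. Thus $\|v-v'\|\le C\|w-w'\|$. Division by $\la u',w'\ra$ proves \eqref{jet}.

\medskip\noindent\textbf{Step 3: the norm.}
We use a standard device for interpolating convex jets; compare \cite{ALM}. Put
\[
\phi(z)=\sup_{(v,u)\in\Gamma}\big(\la u,z\ra+c_0\|z-v\|^q\big),\qquad F=\{z\in\R^n\mid\phi(z)\le1\},
\]
with $c_0$ decreased so that $\phi(0)<1$. Then $F$ is the unit ball of a norm $\rho$. For $z,z'\in F$, Clarkson's inequality for the Euclidean norm gives
\[
\phi((z+z')/2)\le1-c_02^{-q}\|z-z'\|^q.
\]
Since $\phi$ is Lipschitz on bounded sets, $F$ contains a ball of radius $c\|z-z'\|^q$ about $(z+z')/2$. So $\rho$ has convexity of power type $q$. For $(v,u)\in\Gamma$, we have $u\in F^\circ$, and $v\in F$ by \eqref{jet}. Hence $u\in\partial\rho(v)$.

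\medskip\noindent\textbf{Step 4: the solution.}
Write $a^i=(b^i,z_i)\in\R^{n-1}\times\R$. For $i=1,2$, put $r_i=\|b^3-b^i\|$, $\eta^i=(b^3-b^i)/r_i$ and $\theta_i=\eta^i_1$. Let $O$ be the open set of noncollinear triples with $r_1,r_2>0$ and
\[
\|\eta^1+\eta^2\|<\tfrac14,\quad|\theta_1|<1,\quad z_1+r_1<z_2+2r_2,\quad z_2+r_2<z_1+2r_1<z_3.
\]
In terms of the standard basis, it contains $(e_2,-e_2,3e_n)$. For $a\in O$ there is a unique $t\in(0,1)$ such that
\begin{equation}\label{height}
z:=z_1+r_1Z(\theta_1,t)=z_2+r_2Z(\theta_2,1-t).
\end{equation}
Put $x=(b^3,z)$ and choose $\lambda$ with $\Phi(\lambda)=t$. Then $x-a^1$ and $x-a^2$ are positive multiples of the vectors $w$ in \eqref{pairs} with parameters $(\eta^1,\lambda)$ and $(\eta^2,1-\lambda)$. The two corresponding subgradients add up to $(\xi,3)$ with $\|\xi\|\le M/2$. Since $x-a^3$ is a negative multiple of $e_n$, we have $-(\xi,3)\in\partial\rho(x-a^3)$. By \eqref{opt}, $W_\rho(a)=x$. In particular, $O\subset\Omega_3(\rho)$.

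\medskip\noindent\textbf{Step 5: the exponent.}
For fixed $t$, equation \eqref{height} determines $z_1$ from the other coordinates. So for almost every $\bar a\in O$ the corresponding $\bar t$ is not a dyadic rational. Suppose that $\|W_\rho(a)-W_\rho(\bar a)\|=O(\|a-\bar a\|^\alpha)$ at such a point. We may assume $2/q<\alpha\le1$.

Move $b^1$ along a circle about $b^3$ on which $\theta=\theta_1$ is a smooth local parameter, and keep all other coordinates fixed. The second expression in \eqref{height} and \eqref{Z} give $|t-\bar t|\le C|\theta-\bar\theta|^\alpha$. The first expression then gives
\begin{equation}\label{holder}
|Z(\theta,\bar t)-Z(\bar\theta,\bar t)|\le C|\theta-\bar\theta|^\alpha
\end{equation}
near $\bar\theta$, and hence for all real $\theta$, because $Z$ is bounded.

We apply the usual Fourier test for lacunary series; see \cite{Jo}. Choose a Schwartz function $\varphi$ whose transform $\int\varphi(s)e^{\mathrm i\xi s}ds$ is supported in $(1/2,2)$ and equals $1$ at $\xi=1$. Since $N_{\nu+1}/N_\nu>2$,
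\[
\Big|\int\big(Z(\bar\theta+s/N_\nu,\bar t)-Z(\bar\theta,\bar t)\big)\varphi(s)\,ds\Big|=\frac{2^{-\nu}}{16\pi\nu^2}\,|\sin(2^{\nu+1}\pi\bar t)|.
\]
By \eqref{holder}, the left side is $O(2^{-\nu\alpha q/2})$. As $\alpha q/2>1$, it follows that $\dist(2^{\nu}\bar t,\mathbb Z)\to0$. Once this distance is below $1/4$, it doubles at the next step. It must therefore eventually be zero, so $\bar t$ is dyadic. This contradiction completes the proof.
\end{proof}

\section{Conclusions}\label{sec6}

In dimension at least three, the semicontinuity theorems of \cite{HLNY} admit no prescribed rate under their hypotheses. For a typical gauge or norm, the rate fails at almost all data, at every regular solution with a serving center that is not a demand point. Convexity of power type $q>2$ restores the exponent $2/q$ at regular solutions for almost all data, and no larger exponent holds for the whole class. We have not determined whether a strictly convex $C^\infty$ norm can have a solution that fails to be pointwise H\"older on a set of data of positive measure.

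\end{document}
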